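# Efficiency of the extended Kalman filter with small and state-dependent noise: the sampling thresholds ε, ε³, ε⁷, …

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mbouandi Njiasse, Ouabo Kamkumo and Wunderlich asked whether Picard's efficiency results for the extended Kalman filter (EKF) survive when the observation noise depends on the signal. We answer this for autonomous systems with a nondegenerate joint diffusion matrix, by computing the small-noise limit of the optimal filter. The noise and the Gaussian prior have size $\sqrt\varepsilon$, and the observation is recorded continuously or with step $\Delta\to0$. We impose a moment bound and a rank condition. For analytic coefficients the rank condition holds for almost every initial state.

The optimal error covariance drops at finitely many thresholds $\Delta=\varepsilon,\varepsilon^3,\dots,\varepsilon^{2^J-1}$, where $J$ is computed from the diffusion matrix. Away from the thresholds, and at the first of them, the posterior is asymptotically Gaussian, with covariance given by an explicit Riccati equation. If the observation covariance depends on the signal along the noiseless trajectory, the EKF is efficient if and only if $\Delta/\varepsilon\to\infty$. For a strongly injective observation drift, the Gaussian limit also holds at arbitrarily large times and for any prior, provided the state is then near a compact invariant set around which the ranks are constant.

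**Keywords** Nonlinear filtering, small noise, state-dependent noise, extended Kalman filter, Bernstein–von Mises theorem

**2020 Mathematics Subject Classification** 60G35, 60H07, 62M20, 93E11

## 1 Introduction

An approximate filter is efficient if its distance from the conditional mean is negligible on the scale of the noise. Picard [2] proved efficiency results for the EKF when the noise is small and the observation has a constant diffusion coefficient. In population models, however, that coefficient depends on the hidden state. We study the system

$$
\begin{aligned}
dY&=f(X)\,dt+\sqrt\varepsilon\,\sigma(X)\,dW^{(1)}+\sqrt\varepsilon\,g(X)\,dW^{(2)},\\
dZ&=h(X)\,dt+\sqrt\varepsilon\,\ell(X)\,dW^{(2)}.
\end{aligned}\tag{1}
$$

Here $Y\in\mathbb R^n$ is the signal, $Z\in\mathbb R^d$ is the observation, $X=(Z,Y)$, and the two Brownian motions are independent. The available information is $\mathcal G_t=\sigma\{Z(i\Delta):i\Delta\le t\}$, where $\Delta=\Delta_\varepsilon\to0$. The value $\Delta=0$ means that the whole path is recorded.

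The authors of [1] ask whether Picard's results carry over to such systems. They give error bounds of order $\sqrt\varepsilon$ for the EKF, but do not compare it with the optimal filter. The obstacle is that the quadratic variation of $Z$ reveals $\ell\ell^\top(X)$. This process is again a semimartingale, whose quadratic variation reveals further functions of $X$, and so on. How many of these steps can be used depends on $\Delta$.

**Literature review.** Filtering with state-dependent observation noise is studied in [4, 5, 6]. In particular, Crisan, Kouritzin and Xiong [6] show that the filter lives on a level set of the derivative of the quadratic variation. Picard [3] estimates a nearly observed semimartingale together with its quadratic variation. That paper is the closest precursor of the hierarchy used here. The recent small-noise expansions in [7] concern observation noise that does not depend on the signal.

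For fully observed small diffusions, drift and diffusion parameters are estimated at rates $\sqrt\varepsilon$ and $\sqrt\Delta$ [8], which suggests our first threshold. The rate $\Delta^{1/4}$ in [9, 10] reflects one further step of the hierarchy.

Our estimators iterate Zhou's autocovariance correction [11]. Our lower bound is a Bayesian Cramér–Rao argument in the spirit of Bobrovsky and Zakai [12]. It uses Malliavin integration by parts on each sampling interval, as Gobet [13] does for parametric models.

**Our contribution.** Theorem 4.1 identifies the limit of the whole posterior and locates every threshold at which it changes. It requires neither almost linear drifts nor injectivity. Theorem 5.1 gives a necessary and sufficient condition for efficiency of the EKF. Theorem 6.1 treats large times and arbitrary priors. We do not determine the limit exactly at the higher thresholds $\Delta\asymp\varepsilon^{2^j-1}$, $j\ge2$.

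**Paper outline.** Section 2 presents an epidemic example, and Section 3 collects definitions. Sections 4, 5 and 6 contain the three theorems. The Appendix verifies the rank condition for analytic coefficients.

## 2 Motivating example: undetected infections

In the $SI^\pm S$ diffusion model of [1], the population size is $1/\varepsilon$. The proportions of undetected and detected infected individuals are $y$ and $z$, and $s=1-y-z$. The drifts are
$$f=\beta sy-(\alpha+\rho^-)y,\qquad h=\alpha y-\rho^+z,$$
and the diffusion matrix has entries
$$a_{zz}=\alpha y+\rho^+z,\qquad a_{yz}=-\alpha y,\qquad a_{yy}=\beta sy+(\alpha+\rho^-)y.$$
We do not freeze $s$.

Although [1] presents this as a model without signal reconstruction, $a_{zz}$ and $z$ determine $y$. Continuous observation therefore gives zero filtering error.

If $\Delta/\varepsilon\to c\in(0,\infty]$, our results show that the optimal variance is $\varepsilon P(t)+o(\varepsilon)$, where, along the noiseless trajectory,
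$$\dot P=2\,\partial_yf\,P+a_{yy}-\frac{\alpha^2(P-y)^2}{a_{zz}}-\frac{\alpha^2P^2}{2c\,a_{zz}^2}.$$
The EKF omits the last term. The ratio $\Delta/\varepsilon$ is the order of the number of events between two records. So the EKF is efficient precisely when this number is large, which is also when the diffusion is a sensible model for the recorded counts.

With $n$ undetected stages, $S\to Y_n\to\dots\to Y_1\to Z\to S$, the diffusion model has $n$ thresholds (Remark 4.2).

## 3 The extended Kalman filter and some general concepts

Write $b=(h,f)$, and let $\varepsilon a$ be the diffusion matrix of $X$. Throughout, the coefficients are $C^\infty$ and $a$ is positive definite on an open set $\mathcal D\subset\mathbb R^{d+n}$. Equation (1) need only hold while $X$ is in $\mathcal D$.

Let $\varphi_t$ be the flow of $b$, and let $\bar x(t)=(\bar z(t),\bar y(t))=\varphi_t(z_0,y_0)$. A variable is *observable* if it is $\mathcal G_t$-measurable for the horizon $t$ under consideration. We write $\partial F[v]$ for the derivative of $F$ in the direction $v$.

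### 3.1 Extended Kalman filter

Put
$$G=(g\ell^\top+Q\nabla_yh^\top)(\ell\ell^\top)^{-1},\qquad 
\mathcal R=\nabla_yf\,Q+Q\nabla_yf^\top+\sigma\sigma^\top+gg^\top-G\ell\ell^\top G^\top .$$
For $\Delta=0$, the EKF is
$$dM=f\,dt+G(dZ-h\,dt),\qquad \dot Q=\mathcal R,$$
with coefficients evaluated at $(Z,M)$ and initial values $(y_0,Q_0)$. For $\Delta>0$, with the index $i$ referring to $t_i=i\Delta$, it is
$$M_{i+1}=\varphi^y_\Delta(Z_i,M_i)+G_i\big[Z_{i+1}-\varphi^z_\Delta(Z_i,M_i)\big],\qquad Q_{i+1}=Q_i+\Delta\mathcal R_i .$$
Between samples, $M(t)=\varphi^y_{t-t_i}(Z_i,M_i)$.

**Definition 3.1.** The EKF is *efficient at time $t$* if $\varepsilon^{-1/2}\big(M(t)-\mathbb E[Y(t)\mid\mathcal G_t]\big)\to0$ in probability.

### 3.2 Some definitions

**Definition 3.2.** Listing the entries of a matrix as a vector, set
$$\Phi_0(x)=z,\qquad \gamma_k=\nabla\Phi_k\,a\,\nabla\Phi_k^\top,\qquad \Phi_{k+1}=(\Phi_k,\gamma_k).$$
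A point $x\in\mathcal D$ is *tame* if, near $x$ and for each $k\le n+1$, the row space of $\nabla\Phi_k$ agrees on a dense set with a smooth field of subspaces $H_k$ of constant dimension $r_k$. It is *regular* if they also agree at $x$. The *depth* $J$ is the least $k$ with $r_{k+1}=r_k$.

By continuity, the row space is always contained in $H_k$. The regular points are exactly those near which the ranks are constant, so they form an open dense subset of $\mathcal D$. Since $r_0=d$, we have $J\le n$. The numbers $r_k$ and $J$ are constant along a curve of tame points.

**Definition 3.3.** Define time scales by
$$\tau_0=\Delta,\qquad \tau_{k+1}^2=\tau_k/\varepsilon,\qquad\text{so that}\qquad \tau_k^{2^k}=\Delta/\varepsilon^{2^k-1}.\tag{2}$$
We consider the following *regimes*.

- $(R_j)$, for $0\le j<J$: $\tau_j\to0$ and $\tau_{j+1}\to\infty$. Equivalently, $\varepsilon^{2^{j+1}-1}\ll\Delta\ll\varepsilon^{2^j-1}$.
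- $(R_J)$: $\tau_J\to0$. This includes $\Delta=0$.
- $(C)$: $J\ge1$ and $\Delta/\varepsilon\to c\in(0,\infty)$. In this regime we put $j=0$.

**Definition 3.4.** The *limit model* has state
$$d\chi=\nabla b(\bar x)\chi\,du+a^{1/2}(\bar x)\,dW,\qquad\chi(0)=(0,\zeta),\quad\zeta\sim\mathcal N(0,Q_0),$$
and observations $\nabla\Phi_j(\bar x(u))\chi(u)$, $0\le u\le t$. In regime $(C)$ one also observes
$$dV=\mathsf H\chi\,du+dB,\qquad \mathsf Hv=(2c)^{-1/2}L^{-1}\,\partial(\ell\ell^\top)[v]\,L^{-\top}.$$
Here $L$ is the Cholesky factor of $\ell\ell^\top$, and coefficients are taken at $\bar x(u)$. The process $B$ is an independent standard Brownian motion in the symmetric matrices with the trace inner product. Outside $(C)$ we put $\mathsf H=0$.

The conditional covariance of $\chi(t)$ is denoted by $P(t)$. When the regime matters, we write $P_j(t)$ or $P^{(c)}(t)$.

Suppose that $\bar x(u)$ is always tame, and regular for a dense set of times. Choose smooth invertible matrices $E(u)$ whose first $d$ rows are $\nabla z$ and whose first $r_k$ rows span $H_k(\bar x(u))$. By continuity, observing $\nabla\Phi_j\chi$ is the same as observing the first $r_j$ coordinates of $E\chi$.

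Label these coordinates by 1 and the others by 2. Let $A$ and $\bar a$ be the drift and diffusion matrices of $E\chi$. The Kalman–Bucy theorem [16, Ch. 12] gives $P=E^{-1}\operatorname{diag}(0,\Pi)E^{-\top}$, where

$$
\dot\Pi=A_{22}\Pi+\Pi A_{22}^\top+\bar a_{22}-(\Pi A_{12}^\top+\bar a_{21})\bar a_{11}^{-1}(\Pi A_{12}^\top+\bar a_{21})^\top-\Pi\mathsf H_2^*\mathsf H_2\Pi .\tag{3}
$$

Here $\mathsf H_2$ is the restriction of $\mathsf HE^{-1}$ to the second group of coordinates. The matrix $\Pi(0)$ is the initial conditional covariance of the second group given the first.

If $Q_0\succ0$, then $\Pi(t)\succ0$, so $P_j(t)$ has rank $n+d-r_j$. Thus $P_0\succeq P_1\succeq\dots\succeq P_J$ are all different. Moreover, $P_0=\operatorname{diag}(0,\bar Q)$, where $\bar Q$ solves the Riccati equation of the EKF along $\bar x$.

## 4 Error asymptotics for the optimal filter

**Theorem 4.1.** *Fix $t>0$ and assume:*

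*(A1) $Z(0)=z_0$, and $Y(0)\sim\mathcal N(y_0,\varepsilon Q_0)$ is independent of the noise, with $Q_0\succ0$. Also $\sup_\varepsilon\mathbb E|X(t)|^8<\infty$.*

*(A2) $\bar x(u)$ is tame for all $u\in[0,t]$, and regular for a dense set of $u$.*

*Then, in each regime $(R_0),\dots,(R_J),(C)$, the conditional law of*
$$\varepsilon^{-1/2}\big(X(t)-\mathbb E[X(t)\mid\mathcal G_t]\big)$$
*given $\mathcal G_t$ converges weakly, in probability, to $\mathcal N(0,P(t))$. Furthermore,*
$$\varepsilon^{-1}\operatorname{Cov}(X(t)\mid\mathcal G_t)\to P(t)\quad\text{in }L^1 .$$

**Remark 4.2.** (a) For analytic coefficients, (A2) holds for almost every initial state whose trajectory stays in $\mathcal D$ (Proposition A.1). The exceptional set cannot be dropped. Take $dY=-Y\,dt+\sqrt\varepsilon\,dW^{(1)}$ and $dZ=\sqrt{\varepsilon(1+Y^2)}\,dW^{(2)}$, with $y_0=0$ and $\Delta=0$. The posterior is then $\frac12(\delta_{Y(t)}+\delta_{-Y(t)})$.

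(b) Consider the model of Section 2 with $n$ stages and constant positive per capita rates of progression and recovery. Let $\mathcal D$ be the open simplex, and stop the process outside it. For $k<n$, the diffusion matrix of $(z,y_1,\dots,y_k)$ is linear in $(z,y_1,\dots,y_{k+1})$ and does involve $y_{k+1}$. Hence $H_k$ is spanned by $\nabla z,\nabla y_1,\dots,\nabla y_k$. Every point of $\mathcal D$ is regular, and $J=n$.

The proof uses three lemmas. The first puts the noise in triangular form. We split vectors into blocks $x^0,\dots,x^{J+1}$, where $x^{\le k}$ has dimension $r_k$ for $k\le J$. The last block may be empty.

**Lemma 4.3.** *There is a process $x=\sqrt\varepsilon\,\eta$ satisfying*
$$d\eta=b^\varepsilon(u,\eta)\,du+\Sigma(u,\sqrt\varepsilon\eta)\,dW,\qquad \eta(0)=E(0)\chi(0),\tag{4}$$
*with the following properties.*

1. *$b^\varepsilon(u,\eta)=\varepsilon^{-1/2}b_0(u,\sqrt\varepsilon\eta)+\varepsilon^{1/2}b_1(u,\sqrt\varepsilon\eta)$ and $b_0(u,0)=0$. The functions $b_0,b_1,\Sigma,\Sigma^{-1}$ and all their derivatives are bounded.*
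2. *$\Sigma$ is lower triangular. For $k\le J$, its block row $k$ depends only on $u$ and $x^{\le\min(k+1,J)}$.*
3. *There is a coupling under which, with probability tending to one, $x(u)=\Psi_u(X(u))$ for all $u\le t$. The smooth charts $\Psi_u$ satisfy $\Psi_u(\bar x(u))=0$, $\nabla\Psi_u(\bar x(u))=E(u)$ and $\Psi_u^0=z-\bar z(u)$.*

The other two lemmas concern model (4), with $\eta^0$ as the observation. We express $\chi,P,\mathsf H$ in the frame $E$, and drive $\chi$ by $\Sigma(u,0)\,dW$. Gronwall's inequality then gives $\eta(u)\to\chi(u)$ in every $L^p$, uniformly in $u$.

We form $\Phi_k(u,x)$ and $\gamma_k(u,x)$ from $x^0$ and $\Sigma\Sigma^\top$ as in Definition 3.2. Near $x=0$ these are the original functions in the new coordinates, apart from the shift by $\bar z(u)$.

**Lemma 4.4.** *If $\tau_j\to0$, there are observable $m^\varepsilon$ with*
$$\mathbb E\big[(\eta(t)-m^\varepsilon)(\eta(t)-m^\varepsilon)^\top\big]\to P_j(t).\tag{5}$$
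*In regime $(C)$ the same holds with $P^{(c)}(t)$.*

**Lemma 4.5.** *Let $t'$ be the last sampling time up to $t$, with $t'=t$ if $\Delta=0$. In each regime and for every vector $\lambda$, there are random variables $S^\varepsilon,\xi^\varepsilon$ such that*
$$\mathbb E(S^\varepsilon)^2\to\lambda^\top P(t)\lambda,\qquad \xi^\varepsilon\to P(t)\lambda\ \text{ in }L^2,$$
*and, for every smooth $F$ with bounded gradient,*
$$\mathbb E\big[S^\varepsilon F(\eta(t'))\mid\mathcal G_t\big]=\mathbb E\big[\nabla F(\eta(t'))\,\xi^\varepsilon\mid\mathcal G_t\big].\tag{6}$$

*Proof (of Lemma 4.3).* Near a regular point, $H_k$ is spanned by differentials, so it is integrable. There, functions $\phi,\psi$ with differentials in $H_k$ are locally functions of $\Phi_k$. Hence $\nabla\phi\,a\,\nabla\psi^\top$ is locally a function of $\Phi_{k+1}$, and
$$\nabla\phi,\nabla\psi\in H_k\quad\Longrightarrow\quad\nabla(\nabla\phi\,a\,\nabla\psi^\top)\in H_{k+1}.\tag{7}$$
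The Frobenius condition and (7) both extend to tame points by continuity.

Near each point of the trajectory, Frobenius' theorem therefore gives coordinates $\kappa$ with $\kappa^0=z$ and with $H_k$ spanned by the rows of $\nabla\kappa^{\le k}$. Locally in time, put
$$\Psi_u(\cdot)=E(u)\nabla\kappa(\bar x(u))^{-1}\big(\kappa(\cdot)-\kappa(\bar x(u))\big).$$
The matrix in front is block lower triangular. Glue these maps by a partition of unity in $u$. The result is a chart on a ball of fixed radius around $\bar x(u)$, and the rows of $\nabla\Psi_u^{\le k}$ span $H_k$ on that ball.

Itô's formula gives an equation of the form (4) in a small cube, where we take $\Sigma$ to be the Cholesky factor of the diffusion matrix. By (7) and $H_{J+1}=H_J$, the leading $r_k\times r_k$ block of that matrix depends only on $u$ and $x^{\le\min(k+1,J)}$. This block determines the first $r_k$ rows of $\Sigma$, which proves property 2.

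Extend the coefficients beyond the cube by applying a smooth cutoff to each coordinate separately. This preserves property 2 and gives property 1. The probability of leaving the cube is $O(\varepsilon^p)$ for every $p$.

Finally, the density of the unobserved part of $\varepsilon^{-1/2}\Psi_0(X(0))$ converges pointwise to the corresponding Gaussian density. Scheffé's lemma provides the coupling. ∎

*Proof (of Lemma 4.4).* In this proof, $O(\cdot)$ refers to every $L^p$ norm, uniformly in time. We write $\mathbb E_s$ for conditioning on the full past $\mathcal F_s$. The process
$$\vartheta_k(u)=\varepsilon^{-1/2}\big(\Phi_k(u,x(u))-\Phi_k(u,0)\big)$$
has drift $O(1)$ and quadratic variation density $\gamma_k(u,x(u))$. It converges in $L^2$ to $\nabla\Phi_k(u,0)\chi(u)$, uniformly in $u$. If $\Delta=0$, every $\vartheta_k$ is observable, by induction on $k$. Assume now that $\Delta>0$.

**The induction.** We claim that for each $k\le j$ there is a multiple $T_k\asymp\tau_k$ of $\Delta$ with the following property. For every sampling time $s$, some function $U_k(s)$ of the samples in $[s,s+T_k]$ satisfies
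$$U_k(s)-\vartheta_k(s)=O(\sqrt{\tau_k}),\qquad \mathbb E_sU_k(s)-\vartheta_k(s)=O(\tau_k).\tag{8}$$

For $k=0$, take $U_0=\vartheta_0$ and $T_0=\Delta$. Suppose (8) holds for some $k<j$. By (2), $\tau_k/\tau_{k+1}=\varepsilon\tau_{k+1}\to0$. Set
$$N=\lceil\tau_{k+1}/\tau_k\rceil,\quad T_{k+1}=(N+2)T_k,\quad s_i=s+iT_k,\quad I_i=U_k(s_{i+1})-U_k(s_i),$$
and define
$$\hat\gamma=\frac1{NT_k}\sum_{i=0}^{N-1}\big(I_iI_i^\top+I_iI_{i+1}^\top+I_{i+1}I_i^\top\big).$$

Let $\mu_i$ be the martingale increment of $\vartheta_k$ on the cell $[s_i,s_{i+1}]$. Put $e_i=U_k(s_i)-\mathbb E_{s_i}U_k(s_i)$ and $d_i=\mu_i-e_i$. All three are $O(\sqrt{T_k})$, $\mathcal F_{s_{i+1}}$-measurable, and centred given $\mathcal F_{s_i}$. By (8),
$$I_i=d_i+e_{i+1}+O(T_k).$$

In the $i$th summand of $\hat\gamma$, the products of two terms from the same cell add up to
$$\mu_{i+1}\mu_{i+1}^\top+d_id_i^\top-d_{i+1}d_{i+1}^\top .$$
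The last two terms telescope. Products of terms from different cells are martingale differences of size $O(T_k)$, indexed by the later cell. The differences $\mu_i\mu_i^\top-\int_{s_i}^{s_{i+1}}\gamma_k\,du$ are also martingale differences of this size. All remaining products are $O(T_k^{3/2})$. Burkholder's inequality gives
$$\hat\gamma=\frac1{NT_k}\int_{s_1}^{s_{N+1}}\gamma_k(u,x(u))\,du+\mathcal M+O\big(\sqrt{\tau_k}+N^{-1}\big),$$
where $\mathbb E_s\mathcal M=0$ and $\mathcal M=O(N^{-1/2})$.

Now put
$$U_{k+1}(s)=\Big(U_k(s),\ \varepsilon^{-1/2}\Big[\hat\gamma-\frac1{NT_k}\int_{s_1}^{s_{N+1}}\gamma_k(u,0)\,du\Big]\Big).$$
By (2),
$$(\varepsilon N)^{-1/2}\le\sqrt{\tau_{k+1}},\qquad \varepsilon^{-1/2}\big(\sqrt{\tau_k}+N^{-1}\big)\le2\tau_{k+1}.$$
The average of $\vartheta_{k+1}(u)-\vartheta_{k+1}(s)$ over $[s_1,s_{N+1}]$ is $O(\sqrt{\tau_{k+1}})$, and its conditional mean is $O(\tau_{k+1})$. This proves (8) for $k+1$.

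For each $u$, use the nearest window contained in $[0,t]$. We obtain observable estimates that converge to $\nabla\Phi_j(u,0)\chi(u)$ in $L^2$, uniformly in $u\le t$.

**The additional observation in regime $(C)$.** Let $L_i$ be the leading $d\times d$ block of $\Sigma(t_i,0)$. Define
$$o_i=\Delta^{-1/2}L_i^{-1}\big(\eta^0(t_{i+1})-\eta^0(t_i)\big),\qquad V^\varepsilon(u)=\sqrt{\Delta/2}\sum_{t_{i+1}\le u}(o_io_i^\top-I).$$
By Itô's formula and Taylor expansion,
$$\mathbb E_{t_i}(o_io_i^\top-I)=\sqrt\varepsilon\,L_i^{-1}\,\partial\gamma_0(t_i,0)[\eta(t_i)]\,L_i^{-\top}+O(\varepsilon+\Delta).$$

Write $W_i=W(t_{i+1})-W(t_i)$. The centred part of $o_io_i^\top$ differs from $W_i^0W_i^{0\top}/\Delta-I$ by a martingale difference of size $O(\sqrt\varepsilon+\sqrt\Delta)$. Hence
$$V^\varepsilon(u)=\int_0^u\mathsf H\chi\,ds+\sqrt{\Delta/2}\sum_{t_{i+1}\le u}\big(W_i^0W_i^{0\top}/\Delta-I\big)+o_{L^2}(1).$$
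The middle term is centred and uncorrelated with $\chi$, and its covariance converges to that of $B$.

**Conclusion.** The first and second joint moments of $\eta(t)$ and these statistics converge to those of $\chi(t)$ and the limit observations. The Gaussian conditional mean is an $L^2$ limit of finite affine combinations of the limit observations. Apply the same combinations to the statistics and take a diagonal sequence. ∎

*Proof (of Lemma 4.5).* We construct a perturbation that moves the signal and leaves every sample unchanged.

**The deterministic direction.** Let $e$ be the filtering error at time $t$ in the limit model. There are deterministic $p,w,\tilde w$ with
$$\lambda\cdot e=p\cdot\chi(0)+\int_0^tw\cdot dW+\int_0^t\langle\tilde w,dB\rangle .$$
Put $v(u)=\mathbb E[\chi(u)\,\lambda\cdot e]$. Then
$$v(0)=\operatorname{Cov}(\chi(0))p,\qquad \dot v=Av+\Sigma(u,0)w,\qquad v(t)=P(t)\lambda .$$

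The error is orthogonal to the observations. This gives $\tilde w=-\mathsf Hv$, and $v^{\le j}=0$ at regular times. By (A2) and continuity, $v^{\le j}\equiv0$. Also
$$\lambda^\top P(t)\lambda=\mathbb E(p\cdot\chi(0))^2+\int_0^t|w|^2du+\int_0^t|\mathsf Hv|^2du .\tag{9}$$

**The random direction.** Assume $\Delta>0$. A subscript $i$ on a coefficient now means evaluation at time $t_i$ and at the current state. Let $L$ be the leading $d\times d$ block of $\Sigma$, so that $LL^\top=\gamma_0$. Let $\Lambda$ multiply block $k$ by $1/\tau_k$ for $1\le k\le j$, and all other blocks by zero.

Starting from $\xi_0=v(0)$, define
$$
\begin{aligned}
K_i&=-\sqrt\varepsilon\,\operatorname{diag}\big(L_i^{-1}\partial L_i[\xi_i],\,0\big),\qquad 
\Gamma_i=\sqrt\varepsilon\,\partial\Sigma_i[\xi_i]+\Sigma_iK_i,\\
\xi_{i+1}&=\xi_i+v(t_{i+1})-v(t_i)-\Delta\Lambda\xi_i+\Gamma_iW_i ,
\end{aligned}\tag{10}
$$
where $\partial$ acts on the variable $x$.

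Block row $0$ of $\Gamma_i$ vanishes, so $\xi_i^0=0$ for all $i$. We have $|\Gamma_i|\le C\sqrt\varepsilon|\xi_i|$, $\Lambda v=0$ and $0\preceq\Delta\Lambda\preceq I$. Gronwall's inequality therefore gives
$$\max_i\mathbb E|\xi_i-v(t_i)|^2\le C\varepsilon .\tag{11}$$

Let $\nu_k=\max_i\mathbb E|\xi_i^{\le k}|^2$. For $1\le k\le j$, property 2 of Lemma 4.3 yields
$$\mathbb E|\xi^k_{i+1}|^2\le(1-\Delta/\tau_k)\,\mathbb E|\xi_i^k|^2+C\varepsilon\Delta\,\nu_{\min(k+1,J)} .$$
These blocks start from zero, and $\tau_1\le\dots\le\tau_j$. Hence $\nu_k\le C\varepsilon\tau_k\nu_{\min(k+1,J)}$.

In regime $(R_J)$ this forces $\nu_J=0$ for small $\varepsilon$, so $\Lambda\xi_i=0$ and $K_i=0$. In regime $(R_j)$ with $j<J$, relation (2) gives
$$\frac{\nu_k}{\tau_k^2}\le C\,\frac{\nu_{k+1}}{\tau_{k+1}^2}\quad(1\le k\le j),\qquad \frac{\nu_{j+1}}{\tau_{j+1}^2}\le\frac{C}{\tau_{j+1}^2}\to0 .$$
Also $\sum_i\mathbb E|K_i|^2\le C\varepsilon\nu_1/\Delta=C\nu_1/\tau_1^2$. Thus, in all regimes $(R_j)$,
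$$\max_i\mathbb E|\Lambda\xi_i|^2\to0,\qquad\sum_i\mathbb E|K_i|^2\to0 .\tag{12}$$

In regime $(C)$ we have $\Lambda=0$. So in every regime the step process with values
$$w_i=\Sigma_i^{-1}\Big(\frac{v(t_{i+1})-v(t_i)}\Delta-\Lambda\xi_i-\nabla_\eta b_i^\varepsilon\,\xi_i\Big)$$
converges to $w$ in $L^2(du\otimes\mathbb P)$.

**Realization by a shift of the noise.** Let $\mathcal J_{u,s}$ be the Jacobian of the flow of (4) from $u$ to $s$. Let $D$ be the Malliavin derivative and $\delta$ its adjoint. We use two standard facts [14, §§1.3, 2.2–2.3]:
$$D_u\eta(s)=\mathcal J_{u,s}\Sigma(u,x(u))\quad(u\le s),\qquad 
\mathbb E\,\delta(q)^2\le\int\mathbb E|q(u)|^2du+\iint\mathbb E|D_sq(u)|^2\,ds\,du .$$

On $[t_i,t_{i+1}]$ set
$$\Theta(u)=\Sigma(u,x(u))^{-1}\mathcal J_{u,t_{i+1}}^{-1},\qquad 
\omega_i(u)=\Delta^{-1}\Theta(u)\big(\xi_{i+1}-\mathcal J_{t_i,t_{i+1}}\xi_i\big).$$
For fixed $\varepsilon$, these variables are Malliavin smooth and have all moments.

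Shift $\eta(0)$ in the direction $v(0)$, and shift $W$ in the direction with time derivative $\sum_i\omega_i$. By the first fact and induction on $i$, the derivative of $\eta(t_i)$ in this direction is exactly $\xi_i$. In particular, every sample has derivative zero. Put
$$S^\varepsilon=p\cdot\eta(0)+\sum_i\delta(\omega_i),$$
and let $\xi^\varepsilon$ be the last $\xi_i$. Apply Gaussian integration by parts to $F(\eta(t'))$ times a smooth compactly supported function of the samples. This gives (6). The convergence of $\xi^\varepsilon$ follows from (11).

**The variance of $S^\varepsilon$.** Work conditionally on $\mathcal F_{t_i}$, and write
$$[\rho]_p=\|\rho\|_p+\sqrt\Delta\sup_{t_i\le s\le t_{i+1}}\|D_s\rho\|_p .$$
Then $[\rho\rho']_2\le C[\rho]_4[\rho']_4$. For $q$ supported on this interval, the second fact gives $\|\delta(q)\|_2\le\sqrt\Delta\,\sup_u[q(u)]_2$.

The functions $\nabla_\eta b^\varepsilon$, $\partial\Sigma$, $\Sigma^{-1}$ along the path, the Jacobians and their inverses all vary by $O(\sqrt\Delta)$ over the interval. Their Malliavin derivatives are bounded in every $L^p$. By property 1, these bounds are uniform in the starting state. Hence $[\Theta(u)-\Sigma_i^{-1}]_4\le C\sqrt\Delta$. Inserting the same bounds into the linear equation for $\mathcal J$ gives
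$$\mathcal J_{t_i,t_{i+1}}\xi=\xi+\Delta\nabla_\eta b^\varepsilon_i\,\xi+\sqrt\varepsilon\,\partial\Sigma_i[\xi]W_i+R_i\xi,\qquad [R_i]_4\le C\Delta(\sqrt\varepsilon+\sqrt\Delta).$$

By (10), $\xi_{i+1}-\mathcal J_{t_i,t_{i+1}}\xi_i=\Sigma_i(\Delta w_i+K_iW_i)-R_i\xi_i$. Since $|K_i|\le C\sqrt\varepsilon|\xi_i|$, we obtain
$$\omega_i=w_i+K_iW_i/\Delta+q_i,\qquad [q_i(u)]_2\le C\big(\sqrt\Delta|w_i|+(\sqrt\varepsilon+\sqrt\Delta)|\xi_i|\big).$$

The $\delta(q_i)$ are martingale differences, so their sum has second moment $O(\varepsilon+\Delta)$. Consequently
$$S^\varepsilon=p\cdot\eta(0)+\sum_iw_i\cdot W_i+\sum_i\Big(\frac{W_i^\top K_iW_i}\Delta-\operatorname{tr}K_i\Big)+o_{L^2}(1).$$
The three terms are orthogonal. The variance of the second tends to $\int|w|^2$. The variance of the third is
$$\frac12\sum_i\mathbb E\operatorname{tr}\big[(K_i+K_i^\top)^2\big]=\frac\varepsilon2\sum_i\mathbb E\operatorname{tr}\big[(\gamma_0^{-1}\partial\gamma_0[\xi_i])^2\big].$$
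This tends to zero in $(R_j)$ by (12), and to $\int|\mathsf Hv|^2$ in $(C)$ by (11). Now (9) gives the claim.

**Continuous observation.** If $\Delta=0$, then $j=J$. Solve
$$d\xi=\dot v\,du+\sqrt\varepsilon\,\partial\Sigma[\xi]\,dW,\qquad\xi(0)=v(0).$$
By property 2, $\xi^{\le J}$ solves a closed homogeneous linear equation with zero initial value, so it vanishes. Also $\xi\to v$ in $L^2$.

The process $\xi$ is the derivative of $\eta$ under the initial shift $v(0)$ and the adapted shift $\omega=\Sigma^{-1}(\dot v-\nabla_\eta b^\varepsilon\xi)$, and $\omega\to w$. Take $S^\varepsilon=p\cdot\eta(0)+\int_0^t\omega\cdot dW$ and $\xi^\varepsilon=\xi(t)$. Integration by parts against cylinder functions of $\eta^0$ gives (6). ∎

*Proof (of Theorem 4.1).* In model (4), let $e=\lambda\cdot(\eta(t')-m^\varepsilon)$ and $s^2=\lambda^\top P(t)\lambda$. Since $\eta(t')-\eta(t)\to0$ in $L^2$, Lemma 4.4 gives $\mathbb Ee^2\to s^2$.

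Apply (6) with $F=1$ and with $F(\eta)=\lambda\cdot\eta$. This gives $\mathbb E[S^\varepsilon e]\to s^2$, and therefore
$$\mathbb E(S^\varepsilon-e)^2\to0 .$$

Let $\phi(\theta)=\mathbb E[\exp(i\theta e)\mid\mathcal G_t]$. Replace $e$ by $S^\varepsilon$ in the prefactor of $\phi'$, and apply (6) to the exponential. We get
$$\phi'(\theta)=-\theta s^2\phi(\theta)+o_{L^1}(1),$$
uniformly for $0\le\theta\le1$. Since $\phi(0)=1$, it follows that
$$\mathbb E\big[\exp(i\lambda\cdot(\eta(t)-m^\varepsilon))\mid\mathcal G_t\big]\to\exp(-\lambda^\top P(t)\lambda/2)\quad\text{in }L^1 .\tag{13}$$

Statement (13) is a uniform statement about expectations against observables bounded by one. It therefore transfers through the coupling of Lemma 4.3. Return to the original frame, and put $\tilde\eta=\varepsilon^{-1/2}(X(t)-\bar x(t))$. We obtain tight observable $\tilde m^\varepsilon$ such that the conditional law of $\tilde\eta-\tilde m^\varepsilon$ converges in probability to $\mathcal N(0,P(t))$.

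The exit estimate in Lemma 4.3 and (A1) show that $\mathbb E|\tilde\eta|^4$ is bounded. The fourth moments of these conditional laws are thus bounded in probability. So their means tend to zero and their covariances tend to $P(t)$, in probability. The covariances are dominated by $\mathbb E[|\tilde\eta|^2\mid\mathcal G_t]$, which is uniformly integrable. ∎

**Remark 4.6.** The proof gives (13) for every observable $m^\varepsilon$ whose error covariance converges to $P(t)$, as in (5).

It also applies to a deterministic start $X(0)=x_\varepsilon+\sqrt\varepsilon(0,\zeta_\varepsilon)$ with $(x_\varepsilon,\zeta_\varepsilon)$ convergent, provided the limiting trajectory satisfies (A2). Use the charts $\Psi_u-\Psi_u(\varphi_u(x_\varepsilon))$, in which the coefficients converge with all derivatives. Then $\chi(0)$ is deterministic and $p=0$. The horizon may also be shortened by less than $\Delta$.

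## 5 Efficiency of the extended Kalman filter

Under (A2), $J=0$ holds exactly when $\nabla_y(\ell\ell^\top)$ vanishes along the trajectory. For analytic coefficients on a connected $\mathcal D$, it then vanishes identically.

**Theorem 5.1.** *Assume (A1) and (A2), and let $\Delta_\varepsilon\to0$ in any way. The EKF is efficient at time $t$ if and only if $J=0$ or $\Delta/\varepsilon\to\infty$.*

*Proof.* **The error of the EKF.** Cut off the coefficients outside a neighbourhood of the trajectory, and stop when $|X-\bar x|+|Y-M|$ exceeds $\varepsilon^{1/3}$. Until then, $Q$ and $G$ differ from their values along $\bar x$ by at most a deterministic $o(1)$.

For $\Delta>0$, apply Itô's formula to $\varphi_{t_{i+1}-u}(X(u))$. It shows that $X_{i+1}-\varphi_\Delta(X_i)$ is a stochastic integral plus $O(\varepsilon\Delta)$, and that the integrand is $I+O(\Delta)$ times the diffusion coefficient. Subtract the recursion for $M$. Then $\varepsilon^{-1/2}(Y_i-M_i)$ follows an Euler scheme, with $o(1)$ errors in its coefficients, for
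$$de=(\nabla_yf-G\nabla_yh)\,e\,du+\sigma\,dW^{(1)}+(g-G\ell)\,dW^{(2)},\tag{14}$$
where the coefficients are taken along $\bar x$. For $\Delta=0$, the same holds without discretization.

The inequalities of Gronwall and Doob give convergence to $e$ up to the stopping time. They also show that stopping has probability $o(1)$. Equation (14) is the error equation of the limit model in regime $(R_0)$. Thus
$$\varepsilon^{-1/2}(Y(t)-M(t))\Rightarrow\mathcal N(0,\bar Q(t)).\tag{15}$$

**Sufficiency.** If $J=0$ or $\Delta/\varepsilon\to\infty$, we are in regime $(R_0)$. Let
$$\rho^\varepsilon=\varepsilon^{-1/2}\big(\mathbb E[Y(t)\mid\mathcal G_t]-M(t)\big).$$
By Theorem 4.1, the characteristic function of the left side of (15) is
$$\exp(-\lambda^\top\bar Q(t)\lambda/2)\,\mathbb E\exp(i\lambda\cdot\rho^\varepsilon)+o(1).$$
Hence $\rho^\varepsilon\to0$ in probability.

**Necessity.** Suppose $J\ge1$ and $\Delta/\varepsilon\to c\in[0,\infty)$ along a subsequence. Let $P'=P^{(c)}(t)$ if $c>0$, and $P'=P_1(t)$ if $c=0$. Then $P'\preceq P_0(t)$.

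If equality held, $e(t)$ would be orthogonal to the additional observations of the limit model. This would give
$$\nabla_y(\ell\ell^\top)(\bar x(u))\,\operatorname{Cov}(\chi^y(u),e(t))=0\qquad(0\le u\le t).$$
The covariance here equals $\bar Q(u)\Xi(t,u)^\top$, where $\Xi$ is the fundamental matrix of (14). It is invertible, so $J=0$, a contradiction. Hence $\operatorname{tr}P'<\operatorname{tr}\bar Q(t)$.

Take the estimator of Lemma 4.4 in the original frame and project it onto a ball of radius $R$. Transfer it through the coupling, and let $R\to\infty$ using the bound on $\mathbb E|\tilde\eta|^4$. Since the conditional mean minimizes the mean square error,
$$\limsup\varepsilon^{-1}\,\mathbb E\big|Y(t)-\mathbb E[Y(t)\mid\mathcal G_t]\big|^2\le\operatorname{tr}P'<\operatorname{tr}\bar Q(t)$$
along the subsequence. If the EKF were efficient, (15) and Fatou's lemma would contradict this. ∎

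## 6 Impact of the initial law at large times

Over long times, the state need not follow a single noiseless trajectory. This happens on limit cycles and on chaotic attractors. The Gaussian limit nevertheless persists, and its covariance no longer depends on the prior.

**Theorem 6.1.** *Let the initial law be arbitrary, let $t_\varepsilon\to\infty$, and assume:*

*(B1) $\mathcal K\subset\mathcal D$ is compact, $\varphi_u(\mathcal K)=\mathcal K$ for all $u$, and all points of $\mathcal K$ are regular with the same ranks $r_k$.*

*(B2) For some $c_0>0$, $|h(z,y)-h(z,y')|\ge c_0|y-y'|$ whenever both points lie in a fixed neighbourhood of $\mathcal K$.*

*(B3) For every $T$, $\sup_{t_\varepsilon-T\le u\le t_\varepsilon}\operatorname{dist}(X(u),\mathcal K)\to0$ in probability.*

*Fix one of the regimes of Definition 3.3. Let $\mathsf P_T(x)$ be the conditional covariance at time $T$ in the limit model along $\varphi_u(x)$, with $Q_0=0$. Then*
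$$\mathsf P_\infty(x)=\lim_{T\to\infty}\mathsf P_T(\varphi_{-T}(x))$$
*exists and is continuous on $\mathcal K$. Extend it continuously as a positive semidefinite function. There are $\mathcal G_{t_\varepsilon}$-measurable $\widetilde X^\varepsilon$ such that the bounded Lipschitz distance between*
$$\operatorname{Law}\big(\varepsilon^{-1/2}(X(t_\varepsilon)-\widetilde X^\varepsilon)\mid\mathcal G_{t_\varepsilon}\big)\quad\text{and}\quad\mathcal N\big(0,\mathsf P_\infty(\widetilde X^\varepsilon)\big)$$
*tends to zero in probability.*

The proof uses the following case of the classical stability theorem for Kalman–Bucy filters; see [15].

**Lemma 6.2.** *Consider $\dot\Pi=F\Pi+\Pi F^\top+R-\Pi N\Pi$, with bounded continuous coefficients and with $R,N$ uniformly positive definite. Solutions with bounded positive semidefinite initial values stay bounded, and any two of them approach each other exponentially fast. The fundamental matrix of $F-\Pi N$ decays exponentially. The constants depend only on the stated bounds.*

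*Proof (of Theorem 6.1).* **The limit model.** Along trajectories in $\mathcal K$, choose the frames $E(u)$ orthonormal with bounded derivative. This is possible because the fields $H_k$ are smooth near $\mathcal K$. Equation (3) then has the form of Lemma 6.2, with
$$R=\bar a_{22}-\bar a_{21}\bar a_{11}^{-1}\bar a_{12},\qquad N=A_{12}^\top\bar a_{11}^{-1}A_{12}+\mathsf H_2^*\mathsf H_2 .$$
The matrix $R$ is uniformly positive definite because $a$ is. So is $N$, by (B2), since the first $d$ rows of $A_{12}$ are the restriction of $\nabla_yh$ to the unobserved directions. The limit defining $\mathsf P_\infty$ therefore exists uniformly on $\mathcal K$, and is continuous.

If $\chi(0)=(0,\zeta)$ is known, the Kalman–Bucy mean at time $T$ has the form
$$\Xi_T(x)\zeta+\mathcal L_T(x;\text{observations}),\qquad\sup_{x\in\mathcal K}|\Xi_T(x)|\to0\quad(T\to\infty).$$
After integration by parts, $\mathcal L_T$ is a linear combination of the observations at times $0$ and $T$ and of a Lebesgue integral of the observations. Its coefficients do not involve $\zeta$. They are continuous in $x$ near $\mathcal K$, because $\nabla\Phi_j$ has constant rank there.

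**A preliminary estimate.** Fix $T$, and let $s$ be the first sampling time not before $t_\varepsilon-T$. For small $T_*$,
$$\varphi^z_{T_*}(z,y)=z+T_*h(z,y)+O(T_*^2)$$
in $C^1$. By (B2), this map is strongly injective in $y$ on a compact neighbourhood of $\mathcal K$. Fix such a $T_*$, rounded to a multiple of $\Delta$.

By (B3), $X(s)=\varphi_{T_*}(X(s-T_*))+O_{\mathbb P}(\sqrt\varepsilon)$. Least squares applied to the two samples $Z(s-T_*)$ and $Z(s)$ therefore estimates $Y(s-T_*)$ within $O_{\mathbb P}(\sqrt\varepsilon)$. Propagate this estimate by the flow, and replace its $z$ component by $Z(s)$. We obtain a $\mathcal G_s$-measurable $\hat x$ with
$$X(s)=\hat x+\sqrt\varepsilon(0,\zeta),\qquad\zeta\text{ tight}.$$

**The last window.** Form the statistics from the proof of Lemma 4.4 on $[s,t_\varepsilon]$, using the trajectory from $\hat x$ as reference. Set
$$\widetilde X^{\varepsilon,T}=\varphi_{t_\varepsilon-s}(\hat x)+\sqrt\varepsilon\,\mathcal L_T(\hat x;\text{statistics}).$$
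This is $\mathcal G_{t_\varepsilon}$-measurable.

Given $\mathcal F_s$, the pair $(\hat x,\zeta)$ is deterministic. Consider any convergent sequence of its values whose first component tends to a point of $\mathcal K$. Along it, $\Xi_T\zeta+\mathcal L_T$ satisfies (5) in model (4), by the uniform convergence of the statistics. Remark 4.6 and tightness now show that
$$\operatorname{Law}\big(\varepsilon^{-1/2}(X(t_\varepsilon)-\widetilde X^{\varepsilon,T})\mid\mathcal F_s\vee\mathcal G_{t_\varepsilon}\big)$$
is within $o_{\mathbb P}(1)$ of $\mathcal N(\Xi_T(\hat x)\zeta,\mathsf P_T(\hat x))$.

The asymptotic tightness bounds on $\zeta$ do not depend on $T$. Letting first $\varepsilon\to0$ and then $T\to\infty$, we may therefore replace this Gaussian law by $\mathcal N(0,\mathsf P_\infty(\widetilde X^{\varepsilon,T}))$.

The latter law is $\mathcal G_{t_\varepsilon}$-measurable. By convexity, conditioning only on $\mathcal G_{t_\varepsilon}$ does not increase the expected bounded Lipschitz distance to it. Letting $T=T_\varepsilon\to\infty$ slowly enough finishes the proof. ∎

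## Appendix

### A. Analytic coefficients

**Proposition A.1.** *Suppose the coefficients are real analytic on $\mathcal D$. Then (A2) holds for Lebesgue almost every $(z_0,y_0)$ whose trajectory stays in $\mathcal D$ up to time $t$.*

*Proof.* We may assume that $\mathcal D$ is connected. For each $k\le n+1$, let $r_k$ be the maximal rank of $\nabla\Phi_k$. Choose $r_k$ rows whose exterior product $\Omega_k$ is not identically zero.

Points where no $\Omega_k$ vanishes are regular, and they have full measure. Trajectories are analytic in time. So a trajectory that starts at such a point is regular at all but finitely many times in $[0,t]$.

The ring of analytic germs is factorial. Near any point, divide the coefficients of $\Omega_k$ by their greatest common divisor. The resulting form vanishes only on an analytic set of codimension at least two. Elsewhere it is decomposable, by continuity. It thus defines an analytic field of $r_k$-dimensional subspaces, which agrees with the row space of $\nabla\Phi_k$ on a dense set.

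The points that are not tame therefore lie in countably many submanifolds of codimension at least two. The union of the trajectories through these submanifolds has measure zero. ∎
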